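# Logarithmic Correlations for Causal Direction in Non-Gaussian Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen and Smith (2013) proved that when $x$ causes $y$ linearly, the measure $\rho E\{x^3y-xy^3\}$ equals $\mathrm{kurt}(x)(\rho^2-\rho^4)$, whatever the disturbance. We show that this is one end of a family of exact formulas, in which a local version of kurtosis is integrated against a positive weight. At the other end is the measure $\rho\,\mathrm{cov}(xy,\log|x/y|)$. It needs no moments beyond the variance, and has the correct sign for a large nonparametric class of sparse causes and every disturbance. The sign survives Gaussian and scale-mixture measurement noise. Its quadratic growth is optimal: no average of a more slowly growing function has this guarantee. In particular, the tanh measure can have the wrong sign even for a logistic cause. By tuning one frequency, we further obtain a margin proportional to $\rho^2-\rho^4$ for every non-Gaussian cause of finite variance.

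**Keywords:** structural equation model, causality, non-Gaussianity, kurtosis, Stein's identity

## 1. Introduction

Non-Gaussianity makes the directions in a linear acyclic model identifiable, which is the basis of the model called LiNGAM (Shimizu et al., 2006). The DirectLiNGAM method (Shimizu et al., 2011) reduces its estimation to a question about two variables: which one is the cause?

Hyvärinen and Smith (2013) answered this with a single average. Their Theorem 1 says that if $x$ and $y$ are standardized and $y=\rho x+d$, with $d$ independent of $x$, then

$$\rho E\{x^3y-xy^3\}=\mathrm{kurt}(x)(\rho^2-\rho^4).\tag{1}$$

The shape of the disturbance plays no role, and the sign tolerates measurement noise. However, the kurtosis must be finite, non-zero and of known sign, and a quartic average is very sensitive to outliers. For applications they therefore recommended a tanh nonlinearity, supported by a Taylor approximation and simulations but not by a theorem.

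Later results of the same exact type are again polynomial (Chen and Chan, 2013; Wang and Drton, 2020; Schkoda et al., 2024; Chen et al., 2025). They treat confounding and high dimensions, but for symmetric variables they need moments of order at least four. Ancestor regression (Schultheiss and Bühlmann, 2023) allows any nonlinearity, but its power depends on a coefficient that may vanish. Sign results for non-polynomial contrasts in blind source separation restrict the shapes of all the sources (Benveniste et al., 1980; Palmer et al., 2010). Criteria based on independence (Shimizu et al., 2011) or Wasserstein distances (Laplante et al., 2026) cover general non-Gaussian distributions, but they are nonparametric functionals justified for noise-free data. We know of no non-polynomial average with a proved sign for symmetric causes and arbitrary disturbances.

In this paper, we find such averages and determine how slowly they can grow. The main result extends (1) to measures of every degree between four and two. The last of them is

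$$R_0=\rho\,\mathrm{cov}\big(xy,\ \log|x/y|\big).$$

Below degree four we require a symmetry, and positivity of a local kurtosis in place of kurtosis itself. The usual sparse densities satisfy both. We prove that some strengthening of positive kurtosis is unavoidable below degree four, and that degree two cannot be lowered. If a one-dimensional maximization is allowed, all assumptions on shape can be removed.

Section 2 derives the measures and Section 3 applies them to networks. Section 4 proves optimality, Section 5 gives analytical comparisons with existing measures, and Section 6 concludes.

## 2. Causal Direction Between Two Variables

This section contains the main contribution. We define the problem in Section 2.1, the measures in Section 2.2 and local kurtosis in Section 2.3. The main theorem is proved in Section 2.4 and interpreted in Section 2.5. Measurement noise is treated in Section 2.6, and general non-Gaussian causes in Section 2.7.

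### 2.1 Problem Definition

Let $x$ and $y$ have zero mean and unit variance. We write $x\to y$ if

$$y=\rho x+d,\qquad 0<|\rho|<1,$$

with $d$ independent of $x$. All our measures change sign when their arguments are exchanged, so it is enough to analyze this direction. When a measure is applied to centred variables that are not standardized, $\rho$ in its definition means their covariance.

The symbols $\nu,\nu',\nu_1,\nu_2$ denote standard Gaussian variables independent of everything else, and $\varphi$ is their density.

### 2.2 Corrected Nonlinear Correlations

Hyvärinen and Smith considered measures of the form $\rho E\{h(x)y-xh(y)\}$. We add one term:

$$E\big\{\rho\,[h(x)y-xh(y)]-\rho^2[h'(x)-h'(y)]\big\}.\tag{2}$$

For $h(u)=u^3$ the new term has mean zero, because the variances are equal.

Take $h_q(u)=u|u|^q$ for $0<q\le2$, and $h_0(u)=u\log|u|$. Then (2) becomes

$$R_q(x,y)=\rho E\big\{(xy-(q+1)\rho)(|x|^q-|y|^q)\big\},\qquad R_0(x,y)=\rho E\big\{(xy-\rho)\log|x/y|\big\}.\tag{3}$$

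Thus $R_2$ is the measure in (1). Since $t|\log t|\le1/e$ on $(0,1]$, we have

$$\big|xy\log|x/y|\big|\le(x^2+y^2)/e.\tag{4}$$

The analysis uses the functional

$$S(f)=E\{xf(x)-f'(x)\},$$

in which the expectation is over $x$ only. It vanishes for Gaussian $x$ (Stein, 1972). Subtracting a derivative in this way is familiar from FastICA (Hyvärinen, 1999) and non-Gaussian component analysis (Blanchard et al., 2006).

**Lemma 1** *Let $0\le q\le2$. Let $x,a,b$ be independent and centred, with finite moments of order $2+q$. Assume that $x$ has unit variance, and a bounded density if $q=0$. Put*

$$f(u)=h_q(u+a)-|\rho|^qh_q(u+b).$$

*Then $xf(x)-f'(x)$ is integrable and*

$$R_q\big(x+a,\ \rho(x+b)\big)=\rho^2E\{xf(x)-f'(x)\}.\tag{5}$$

*The right-hand side is unchanged if $(a,b)$ is replaced by any pair that has the same marginals and is independent of $x$.*

**Proof** The two arguments have covariance $\rho$. For $q>0$, the identity $h_q(\rho u)=\rho|\rho|^qh_q(u)$ shows that the integrand in (2) is $\rho^2$ times

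$$xf(x)-f'(x)+b\,h_q(x+a)-|\rho|^qa\,h_q(x+b).$$

Each of the last two terms is a centred variable times an independent integrable one, so it has mean zero. For $q=0$ there is the further term $-[(x+a)(x+b)-1]\log|\rho|$, which also has mean zero.

The integrand in (2) is integrable. For $q>0$ this follows from the moment assumption. For $q=0$ it follows from (4), together with the fact that $\log|z|$ is integrable whenever $z$ has a bounded density and finite variance. This proves (5).

Finally, write $f=f_{a,b}$. Then $f_{a,b}=f_{a,0}+f_{0,b}-f_{0,0}$. Each term gives an integrable contribution by the above, and none involves both $a$ and $b$. ■

For $q=2$, $a=0$ and $b=d/\rho$, the average of $f(u)$ over $b$ is $(1-\rho^2)u^3$ plus an affine function. Since $S$ vanishes on affine functions, (5) gives (1).

### 2.3 Local Kurtosis

Suppose $x$ has a density, and let $p$ be its even part. For $r>0$ define

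$$Q(r)=E\{(x^2-1)\mathbf 1(|x|>r)\},\qquad \kappa_x(r)=2r\,[Q(r)-2rp(r)].$$

We call $\kappa_x$ the *local kurtosis* of $x$. For an odd function $f$, let

$$Df(r)=\frac{rf'(r)-f(r)}{2r^3},$$

which is the derivative of $f(r)/r$ with respect to $r^2$.

**Lemma 2** *Let $f$ be odd and locally absolutely continuous, with $Df\ge0$ almost everywhere. Assume that $xf(x)-f'(x)$ and $x^2Df(|x|)$ are integrable. Then*

$$S(f)=\int_0^\infty\kappa_x\,Df\,dr,\qquad \int_0^\infty|\kappa_x|\,Df\,dr\le S(f)+4E\{x^2Df(|x|)\}.$$

**Proof** Put $g(r)=f(r)/r$, so that $g'=2r\,Df\ge0$. Then

$$xf(x)-f'(x)=(x^2-1)[g(|x|)-g(1)]-|x|g'(|x|)+(x^2-1)g(1).$$

The last term has mean zero, and $E\{|x|g'(|x|)\}=\int2rp\,g'\,dr$.

Unit variance gives $Q(r)=E\{(1-x^2)\mathbf 1(|x|\le r)\}$. Using this form for $r<1$ and the definition for $r\ge1$, we see that $Q\ge0$. By Tonelli's theorem, the same two forms show that the first term, which is non-negative, has mean $\int Qg'\,dr$. Subtracting the two integrals gives the identity, and adding them gives the bound. ■

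Taking $f(u)=u^3$ explains the name: when the fourth moment is finite,

$$\mathrm{kurt}(x)=\int_0^\infty\kappa_x(r)\,dr.$$

The local kurtosis vanishes identically exactly when $p=\varphi$. Indeed, $Q=2rp$ implies $Q'=(1/r-r)Q$, so $Q$ is proportional to $re^{-r^2/2}$. The converse follows from (6) below.

We say that $x$ is *locally super-Gaussian* if $p\ne\varphi$ and $\kappa_x\ge0$ almost everywhere. It is *locally sub-Gaussian* if $p\neq\varphi$ and $\kappa_x\le0$ almost everywhere. The first class contains the densities that are more peaked and heavier-tailed than the Gaussian in the following sense.

**Lemma 3** *Let $p\ne\varphi$. If $p/\varphi$ is non-increasing on $(0,c)$ and non-decreasing on $(c,\infty)$ for some $c\in[0,\infty]$, then $x$ is locally super-Gaussian. If the monotonicities are reversed, $x$ is locally sub-Gaussian.*

**Proof** For $s\ge0$,

$$\int_s^\infty(u^2-1)\varphi(u)\,du=\int_0^s(1-u^2)\varphi(u)\,du=s\varphi(s)\ge0.\tag{6}$$

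With $\lambda=p/\varphi$, this gives

$$\frac{\kappa_x(r)}{4r}=\int_r^\infty(u^2-1)\varphi(u)[\lambda(u)-\lambda(r)]\,du=\int_0^r(1-u^2)\varphi(u)[\lambda(u)-\lambda(r)]\,du.$$

For $r>c$, the bracket in the first integral is a positive mixture of indicators of intervals $(s,\infty)$ with $s\ge r$. For $r<c$, the bracket in the second is a positive mixture of indicators of intervals $(0,s)$ with $s\le r$. In both cases (6) gives $\kappa_x(r)\ge0$. Reversing the monotonicities reverses the signs. ■

The condition holds whenever $\log p(\sqrt v)$ is convex in $v$, which is the notion of super-Gaussianity in Benveniste et al. (1980) and Palmer et al. (2010). It therefore holds for all non-Gaussian scale mixtures of Gaussian densities, because mixtures of exponentials are log-convex. These include the Laplacian, logistic and Student densities (Andrews and Mallows, 1974), some of which have infinite kurtosis. The reversed condition holds for the uniform density and for generalized Gaussian densities of exponent above two.

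### 2.4 Main Result

Define, for $r>0$ and real $b$,

$$J_0(r,b)=\frac b2\log\left|\frac{r+b}{r-b}\right|,$$

$$J_q(r,b)=qr^{q+1}-\tfrac12\big[(qr-b)|r+b|^q+(qr+b)|r-b|^q\big]\qquad(q>0).$$

**Theorem 1** *Let $0\le q\le2$ and $x\to y$, with finite moments of order $2+q$. Assume that $x$ has a density, bounded if $q=0$, and that at least one of $x$ and $d$ is symmetric. Then*

$$R_q=\rho^2\int_0^\infty\kappa_x(r)\,W_q(r)\,dr,\qquad W_q(r)=\frac q2(1-|\rho|^q)\,r^{q-2}+\frac{|\rho|^q}{2r^3}E\{J_q(r,d/\rho)\}.\tag{7}$$

*The weight $W_q$ is strictly positive for every disturbance, and $W_2=1-\rho^2$.*

*Consequently, $R_q>0$ if $x$ is locally super-Gaussian, and $R_q<0$ if $x$ is locally sub-Gaussian. In both cases, for $q>0$,*

$$|R_q|\ \ge\ \big|E|x|^{q+2}-(q+1)E|x|^q\big|\,\big(\rho^2-|\rho|^{q+2}\big)\ >\ 0.\tag{8}$$

**Proof** Apply Lemma 1 with $a=0$ and $b=d/\rho$. The integrand in (5) is invariant under $(x,b)\mapsto(-x,-b)$. Hence either symmetry assumption lets us replace $b$ by $-b$. Averaging the two expressions gives

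$$R_q=\rho^2E\{S(f_b)\},\qquad f_b(u)=h_q(u)-\frac{|\rho|^q}{2}\big[h_q(u+b)+h_q(u-b)\big].\tag{9}$$

The function $f_b$ is odd. Write it as $(1-|\rho|^q)h_q+|\rho|^qk$, where

$$k(u)=h_q(u)-\tfrac12[h_q(u+b)+h_q(u-b)].$$

Differentiation gives $rk'(r)-k(r)=J_q(r,b)$. Therefore

$$Df_b(r)=\frac q2(1-|\rho|^q)r^{q-2}+\frac{|\rho|^q}{2r^3}J_q(r,b).\tag{10}$$

We next show that $J_q\ge0$. It is even in $b$ and zero at $b=0$, so let $b>0$. For $q=0$ it is strictly positive, since $r+b>|r-b|$. For $q>0$ we have

$$J_q(r,b)=\int_0^r[k'(r)-k'(u)]\,du,$$

so it is non-negative if $k'$ is non-decreasing on $(0,r]$. The function $k'$ is continuous. With $s=q-1$, and for $u>0$, $u\ne b$,

$$\frac{k''(u)}{q(q+1)}=u^s-\tfrac12(u+b)^s-\tfrac12\,\mathrm{sign}(u-b)|u-b|^s.$$

Suppose $1\le q\le2$. For $u>b$, this is non-negative by concavity of $u^s$. For $u<b$, it is non-negative because $(b+u)^s-(b-u)^s\le(2u)^s\le2u^s$. Hence $J_q\ge0$.

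Suppose $0<q<1$. For $u<b$ we have $(b-u)^s>(b+u)^s$, so $k''(u)>0$. This settles $r\le b$. For $r>b$, concavity of $u^q$ gives $k'(r)\ge0$, and convexity of $u^{q+1}$ gives $k(r)\le0$. Hence $J_q=rk'-k\ge0$ here too.

Thus $Df_b>0$ unless $q=0$ and $b=0$, in which case $f_b=0$. Since $d$ has positive variance, $W_q=E\{Df_b\}>0$. Expanding the squares gives $J_2=0$, so $W_2=1-\rho^2$.

It remains to check that $2x^2Df_b(|x|)=f_b'(x)-f_b(x)/x$ is integrable in $(x,b)$. For $q>0$ it is at most a constant times $|x|^q+|b|^q$, because $f_b(x)/x$ is an average of $f_b'$ between $0$ and $x$. For $q=0$, with $t=|b/x|$, it equals

$$\frac t2\log\left|\frac{1+t}{1-t}\right|\le C\big(1+\big|\log|1-t|\big|\big)$$

for an absolute constant $C$. Here $\log|1-t|=\log\big||x|-|b|\big|-\log|x|$ is integrable, since $|x|-|b|$ and $x$ have bounded densities and finite variances.

Lemma 2 therefore applies to $f_b$ for almost every $b$, and its bound justifies exchanging the integrals over $r$ and $b$ in (9). This proves (7) and the statements on signs. Dropping the term $J_q$ from (7) and applying Lemma 2 to $h_q$ gives (8). ■

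For $q=2$, Equation (7) is (1). For $q=0$ and a symmetric cause, the disturbance is unrestricted apart from its variance: it may be skewed, discrete, or more heavy-tailed than the cause.

The formula also gives an exact criterion. A symmetric cause with a bounded density has $R_0>0$ for all $\rho$ and $d$ if and only if

$$\int_0^\infty\kappa_x(r)\,r^{-3}J_0(r,b)\,dr>0\quad\text{for all }b>0.$$

Sufficiency follows from (7), and necessity by taking $d=\pm\sqrt{1-\rho^2}$ with equal probabilities.

### 2.5 Intuitive Interpretation

The two ends of the family are $\rho\,\mathrm{cov}(xy,x^2-y^2)$ and $\rho\,\mathrm{cov}(xy,\log|x|-\log|y|)$. Both ask which variable is relatively larger when the two move together strongly. Informally, a sparse cause is usually near zero, and then the disturbance dominates $y$ and $|x/y|$ is small. When the cause is large, so is $\rho xy$, and $|x/y|$ is near $1/|\rho|$.

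Comparing on a logarithmic scale has a further benefit. For non-zero constants $\alpha,\beta$,

$$R_0(\alpha x,\beta y)=\alpha^2\beta^2R_0(x,y),$$

so the sign does not depend on standardizing the variances. Under the assumptions of Theorem 1, the sample version of $R_0$ is strongly consistent by the law of large numbers. It is computed in one pass over the data.

### 2.6 Noise-Tolerance

Suppose we observe $x+n_1$ and $y+n_2$, where the noises are independent of each other and of $(x,y)$. Let $n_i=\sigma_i\nu_i$, with constant or random scales $\sigma_i\ge0$. This covers Gaussian, Laplacian, logistic and Student noise.

**Theorem 2** *In addition to the assumptions of Theorem 1, let the noises have finite moments of order $2+q$, and let $\sigma_2$ be stochastically at least as large as $|\rho|\sigma_1$. Then $R_q(x+n_1,y+n_2)$ is positive if $x$ is locally super-Gaussian, and negative if $x$ is locally sub-Gaussian. In particular, this holds for identically distributed noises of any variance.*

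**Proof** Apply Lemma 1 with $a=n_1$ and $b=(d+n_2)/\rho$. Only the marginals of $a$ and $b$ matter. We may therefore couple the scales so that $\sigma_2\ge|\rho|\sigma_1$, and take

$$a=\sigma_1\nu,\qquad b=a+c,\qquad c=d/\rho+(\sigma_2^2/\rho^2-\sigma_1^2)^{1/2}\,\nu'.$$

The integrand in (5) is invariant under a joint change of sign of $(x,a,c)$. As before, either symmetry assumption lets us replace $c$ by $-c$. The measure thus equals $\rho^2E\{S(\bar f)\}$, where the expectation is over $(\sigma_1,c)$ and

$$\bar f(u)=E_\nu\{f_c(u+\sigma_1\nu)\},$$

with $f_c$ as in (9).

If $q=0$ and $c=0$, then $\bar f=0$. The complementary event has positive probability, and we claim that $D\bar f>0$ on it. For $\sigma_1=0$ this was shown after (10). For $\sigma_1=\sigma>0$, let $\varphi_\sigma$ be the density of $\sigma\nu$, and put $g(v)=f_c(v)/v$, which is strictly increasing. Since $f_c$ is odd, for $u>0$,

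$$\frac{\bar f(u)}{u}=\int_0^\infty g(v)\pi_u(v)\,dv,\qquad \pi_u(v)=\frac vu\big[\varphi_\sigma(v-u)-\varphi_\sigma(v+u)\big].$$

The same formula for the identity function shows that $\pi_u$ is a probability density. It is proportional to $v\,e^{-v^2/2\sigma^2}\sinh(uv/\sigma^2)$. Hence the derivative of $\bar f(u)/u$ is the covariance, under $\pi_u$, of $g(v)$ and $\sigma^{-2}v\coth(uv/\sigma^2)$. Both are strictly increasing in $v$, so the covariance is positive. This proves the claim.

Lemma 2 applies to $\bar f$ for almost every $(\sigma_1,c)$. Indeed, $x\bar f(x)-\bar f'(x)$ is integrable by Lemma 1. The integrability of $\bar f'(x)-\bar f(x)/x$ was checked above for $\sigma_1=0$. For $\sigma_1>0$ it holds because $\bar f'$ is continuous and grows at most quadratically. Thus $S(\bar f)$ has the strict sign of $\kappa_x$ whenever $D\bar f>0$, and the theorem follows. ■

The smoothing step is an instance of total positivity (Karlin, 1968). Standardizing the noisy variables never changes the sign of $R_0$. For $q>0$, homogeneity shows that it keeps the sign when the noise variances are equal.

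Theorem 2 also removes the logarithmic singularities on the axes. For any $\varepsilon>0$, put $x'=x+\varepsilon\nu_1$ and $y'=y+\varepsilon\nu_2$, and define

$$F_\varepsilon(x,y)=\rho\,E_{\nu_1,\nu_2}\{(x'y'-\rho)\log|x'/y'|\}.\tag{11}$$

This function is smooth, and by (4) it is bounded by a constant times $1+x^2+y^2$. Its expectation has the same guaranteed sign as $R_0$.

### 2.7 Arbitrary Non-Gaussian Variables

When nothing is known about the cause, we use the same correction with a sinusoid and let the data choose the frequency. Put $s_t(u)=(e^{itu}-1)/(it)$, and define

$$N(x,y)=\sup_{t>0}\frac{|E\{s_t(x)y-\rho s_t'(x)\}|}{1+t^2},\qquad R_{\sin}(x,y)=|\rho|\,[N(x,y)-N(y,x)].\tag{12}$$

Write $\phi_z$ for the characteristic function of $z$.

**Theorem 3** *For every standardized non-Gaussian $x$ there is a constant $K>0$ such that, for every $\rho$ and every disturbance, $x\to y$ implies*

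$$R_{\sin}(x,y)\ge K(\rho^2-\rho^4).$$

*The same holds for $R_{\sin}(x+n_1,y+n_2)$, with $K$ depending only on the laws of $x$ and $n_1$, for independent centred noises of finite variance that satisfy $|\phi_{n_2}(t)|\le|\phi_{n_1}(\rho t)|$ for all $t$.*

**Proof** We treat the noisy case, which includes zero noise. Let

$$\delta(t)=S(s_t)=-\phi_x'(t)/t-\phi_x(t),\qquad \Delta(t)=|\delta(t)\phi_{n_1}(t)|.$$

The function $\Delta$ is even, bounded by two, and tends to zero as $t\to0$. If it vanished identically, then $\phi_x(t)=e^{-t^2/2}$ near zero. In that case $x$ would have all the Gaussian moments and hence be Gaussian. So $m=\sup_t\Delta(t)/(1+t^2)$ is positive. Choose $t_0>0$ with $\Delta\le m/2$ on $(0,t_0]$.

By independence, the expectation in (12) equals $\rho\,\delta(t)\phi_{n_1}(t)$ for the causal order. For the reverse order it equals $\rho\,\delta(\rho t)\phi_d(t)\phi_{n_2}(t)$. Thus the first supremum is $|\rho|m$. Substituting $s=|\rho|t$, the second is at most

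$$|\rho|\sup_{s>0}\frac{\Delta(s)}{1+s^2}\left[1-\frac{(1-\rho^2)s^2}{\rho^2+s^2}\right].$$

For $s\le t_0$, the expression under the supremum is at most $m/2$. For $s>t_0$, it is at most $m[1-(1-\rho^2)t_0^2/(1+t_0^2)]$. The result follows with $K=m\min\{1/2,\ t_0^2/(1+t_0^2)\}$. ■

The margin has the same dependence on $\rho$ as in (1), and is uniform over disturbances. It requires no density, symmetry, higher moment or knowledge of a sign. Since $|s_t(x)y|\le|xy|$ and the weight tends to zero, the uniform law of large numbers on bounded intervals makes the sample version strongly consistent.

The expression $\phi_x'+t\phi_x$ goes back to Tikhomirov (1980), and $\delta$ compares $x$ with its zero-bias transform (Goldstein and Reinert, 1997). Weighted Fourier suprema were used by Gabetta et al. (1995). The slope is already known to be identifiable under measurement noise (Reiersøl, 1950; Ben-Moshe, 2021), so the contribution here is the explicit measure and its margin.

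## 3. Networks with More Than Two Variables

Let $\mathbf x=\mathbf{Bx}+\mathbf e$ be acyclic, with independent centred disturbances of finite positive variance. Put $\mathbf A=(\mathbf I-\mathbf B)^{-1}$, and assume that $a_{ji}\ne0$ whenever $x_i$ is an ancestor of $x_j$. Let $M_{ij}$ be a pairwise measure computed from the standardized pair $(x_i,x_j)$, with $M_{ii}=0$. The argument of Hyvärinen and Smith (2013, Section 3.2) now applies without higher moments.

**Theorem 4** *Use $R_0$ if the $e_i$ are locally super-Gaussian with bounded symmetric densities, or $R_{\sin}$ if they are merely non-Gaussian. Then row $i$ of $\mathbf M$ is non-negative exactly when $x_i$ has no parents. Repeatedly selecting such a variable and regressing it out gives a correct causal ordering.*

**Proof** If $x_i$ has no parents, then $x_i=e_i$. Every other variable is $x_j=a_{ji}x_i+d$, with $d$ non-degenerate and independent of $x_i$. By Theorem 1 or 3, $M_{ij}>0$ if $a_{ji}\ne0$. Otherwise the correlation is zero, and $M_{ij}=0$.

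A variable $x_j$ with parents has a parentless ancestor $x_i$, and then $M_{ji}=-M_{ij}<0$.

Regressing out a parentless $x_i$ deletes row and column $i$ of $\mathbf A$. The remaining model satisfies the same assumptions, so induction completes the proof. ■

## 4. Optimality of the Measures

Fix $\rho$, and consider any measure $E\{F(x,y)\}$, where $F$ is Borel, bounded by a polynomial, and antisymmetric. The function $F$ may depend on $\rho$. Antisymmetry loses nothing: if the sign of $E\{F\}$ finds both directions, so does that of $E\{F(x,y)-F(y,x)\}$.

Let $\mathcal M$ be the following set of models $x\to y$. The cause is a standardized mixture of two centred Gaussians with different positive variances. The disturbance has a symmetric density and moments of all orders. Theorems 1 and 2 cover all of $\mathcal M$.

**Theorem 5**

*(a) If $F(x,y)=o(x^2+y^2)$ at infinity, then either $E\{F\}<0$ for some model in $\mathcal M$, or $E\{F\}=0$ throughout $\mathcal M$.*

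*(b) Let $d$ be Gaussian, and consider causes with a symmetric density and all moments. If $E\{F\}>0$ whenever $\mathrm{kurt}(x)>0$, then $E\{F\}=c\,\mathrm{kurt}(x)$ for all these causes, with a constant $c>0$. Moreover, $F$ is not $o(x^4+y^4)$.*

*(c) Let $h$ be odd and continuously differentiable, and let $k$ be even and continuous, with $h'$ and $k$ polynomially bounded. If*

$$\rho E\{h(x)y-xh(y)\}-E\{k(x)-k(y)\}\ge0$$

*throughout $\mathcal M$, then $k(u)=\rho^2h'(u)+\alpha+\beta u^2$ for constants $\alpha,\beta$.*

**Proof** We use the following fact. Let $\mu_0$ be a centred Gaussian law, and let $f_0,\dots,f_m$ be even and $\mu_0$-integrable. Suppose that $\int f_0\psi\,d\mu_0=0$ for every bounded even $\psi$ orthogonal to $f_1,\dots,f_m$. Then $f_0$ is almost everywhere a linear combination of $f_1,\dots,f_m$. This holds because a linear functional that vanishes on the common kernel of finitely many others lies in their span.

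(a) Assume $E\{F\}\ge0$ throughout $\mathcal M$. For $v>0$ and a law $\mu$ with a symmetric density and all moments, put

$$G(v,\mu)=\int E\{F(\sqrt v\,\nu,\ \rho\sqrt v\,\nu+b)\}\,\mu(db).$$

Let $v<1$, and let $\mu$ have variance below $1-\rho^2$. Contaminate each of $N(0,v)$ and $\mu$, with probability $\varepsilon$, by a centred Gaussian wide enough to make the variances $1$ and $1-\rho^2$. This gives a model in $\mathcal M$.

For each $\eta>0$ we have $|F|\le C_\eta+\eta(x^2+y^2)$. The contaminated observations therefore contribute at most $2\varepsilon C_\eta+2\eta$ in absolute value. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $G(v,\mu)\ge0$.

For $\mu_0=N(0,v(1-\rho^2))$, the two arguments of $F$ are exchangeable, so $G(v,\mu_0)=0$. If $\psi$ is even, uniformly small and orthogonal to constants, both laws $(1\pm\psi)\mu_0$ have variance below $1-\rho^2$. The two values of $G$ are non-negative and sum to zero, so both vanish. By the fact above, the even part in $b$ of the integrand defining $G$ is constant almost everywhere, and the constant is zero.

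Hence $G(v,\mu)=0$ for all $v<1$ and all $\mu$, now with no restriction on the variance of $\mu$. For fixed $\mu$, the function $G(\cdot,\mu)$ is the integral of a polynomially bounded function against $N(0,v)$, so it is real analytic on $(0,\infty)$. It thus vanishes for all $v>0$. Mixing over $v$ gives $E\{F\}=0$ throughout $\mathcal M$.

(b) Let $\Gamma$ be the even part of $u\mapsto E\{F(u,\rho u+d)\}$. Exchangeability gives $E\{\Gamma(\nu)\}=0$. Consider bounded even $\psi$ orthogonal to $1$ and $u^2$ under $\varphi$. Applying the hypothesis to the densities $(1+\varepsilon\psi)\varphi$ shows that $\int\Gamma\psi\varphi>0$ whenever $\int u^4\psi\varphi>0$.

Fix one $\psi_1$ with the latter property. If $\int u^4\psi\varphi=0$, then $\int\Gamma(\psi_1+t\psi)\varphi>0$ for all real $t$, which forces $\int\Gamma\psi\varphi=0$. Therefore $\Gamma(u)=\alpha+\beta u^2+cu^4$ almost everywhere. It follows that $E\{F\}=c\,\mathrm{kurt}(x)$, and $c>0$. If $F$ were $o(x^4+y^4)$, then $\Gamma$ would be $o(u^4)$, a contradiction.

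(c) Let the two variances of the cause tend to one, and put $j=\rho^2h'-k$. Gaussian integration by parts turns the limiting inequality into

$$E\{j(\nu)\}-E\{j(\rho\nu+d)\}\ge0.$$

Equality holds for Gaussian $d$. Perturb its density by factors $1\pm\psi$ that preserve symmetry, mass and variance. The fact above shows that $b\mapsto E\{j(\rho\nu+b)\}$ is an even polynomial of degree at most two. Gaussian convolution is injective on polynomially bounded continuous functions, and maps these polynomials onto themselves. Hence $j$ is such a polynomial. ■

Part (a) and the smooth function (11) show that the least possible order of growth for a single average is exactly two. Part (a) applies to the tanh measure, and to the likelihood ratio with a fixed logistic or Laplacian density, since these grow linearly.

Part (b) shows that positive kurtosis alone cannot support any measure of degree below four. It also shows that no fixed average of this kind works for all non-Gaussian causes, which is why (12) involves a maximization.

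Part (c) shows that the correction in (2) is forced. Taking $k=0$, the only odd nonlinearities that need no correction are polynomials of degree at most three.

## 5. Comparisons with Existing Measures

We give three analytical examples. No simulations are reported.

### 5.1 The Tanh Measure

Let $x$ be logistic, which is the density from which the tanh measure was derived, and let $d$ be uniform. As $\rho\to0$, the law of $d$ tends to the uniform law on $[-\sqrt3,\sqrt3]$. Dominated convergence gives

$$\rho^{-1}E\{x\tanh(y)-\tanh(x)y\}\longrightarrow\frac{\tanh\sqrt3}{\sqrt3}-E\{x\tanh x\}.$$

The logistic density satisfies $p'/p=-2c\tanh(cu)$, with $c=\pi/(2\sqrt3)<1$. Integration by parts gives $E\{x\tanh x\}\ge E\{x\tanh(cx)\}=\sqrt3/\pi$. Since $\tanh\sqrt3<0.94<3/\pi$, the limit is negative.

Thus the tanh measure has the wrong sign for all sufficiently weak connections, even with infinite data. By Theorem 1, $R_0$ has the correct sign for every $\rho$.

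### 5.2 The Exact Likelihood Ratio

With exact densities, the likelihood ratio selects the direction in which the regressor and the least-squares residual have the smaller mutual information (Hyvärinen and Smith, 2013, Section 2.4). This rule can fail at every noise level within the scope of Theorem 2.

Let $d$ be Gaussian and $\sigma_2=\sigma>0$. Let $\sigma_1^2=\sigma^2(1\pm\eta)$ with equal probabilities, where $0<\eta<1$ and $\rho^2(1+\eta)\le1$. The noise variances are then equal. Give $x$ the density $(1-\varepsilon)\varphi+\varepsilon p_L$, where $p_L$ is the standardized Laplacian density. For $0<\varepsilon<1$, Theorem 2 gives $R_0>0$.

At $\varepsilon=0$, the observed effect is Gaussian and independent of the non-Gaussian residual of the reverse regression. In the causal direction, regressor and residual both contain that non-Gaussian variable with non-zero coefficients. They are therefore dependent, by the Darmois–Skitovich theorem (Kagan et al., 1973).

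Now let $\varepsilon\to0$, noting that the regression coefficients do not depend on $\varepsilon$. By lower semicontinuity, the mutual information in the causal direction stays bounded away from zero. In the reverse direction, it is at most the Kullback–Leibler divergence from the product law obtained at $\varepsilon=0$. By data processing and convexity, this is at most $\varepsilon\,\mathrm{KL}(p_L\|\varphi)\to0$. So the rule selects the wrong direction for small $\varepsilon$.

### 5.3 The Fourth-Order Cumulant

Let $x$ and $d$ be Laplacian, so that $\kappa_x(r)=2r^3e^{-\sqrt2r}$. Both $R_2$ and $R_0$ equal $\rho$ times the mean of $(xy-\rho)(\ell-E\ell)$, with $\ell=x^2-y^2$ and $\ell=\log|x/y|$ respectively.

As $\rho\to0$, Equation (7) shows that these means are asymptotic to $3\rho$ and $\rho/2$. The variances tend to their values for independent Laplacian variables, which are $108$ and $\pi^2/3-5/2$. The ratio of variance to squared mean is thus asymptotically $12/\rho^2$ for the cumulant and about $3.16/\rho^2$ for the logarithm. This is a gain by a factor of about $3.8$, in a case where all moments exist.

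## 6. Conclusion

We extended the kurtosis formula of Hyvärinen and Smith to a family of exact formulas whose sign does not depend on the disturbance. The family ends in a logarithmic measure that needs only finite variances, and no single average with the same guarantee can grow more slowly. A sinusoidal version covers all non-Gaussian causes. Table 1 summarizes the measures.

| Measure | Moments needed | Cause, for an arbitrary disturbance | Guarantee under $x\to y$ |
|---|---|---|---|
| Cumulant (1) | 4 | positive kurtosis | $=\mathrm{kurt}(x)(\rho^2-\rho^4)$ |
| $R_q$ in (3), $0<q<2$ | $2+q$ | symmetric, locally super-Gaussian | formula (7), bound (8) |
| $R_0$ in (3) | 2 | the same, with bounded density | formula (7), positive |
| $R_{\sin}$ in (12) | 2 | any non-Gaussian | $\ge K(\rho^2-\rho^4)$ |

Table 1: The earlier cumulant measure and the measures proposed here.

The guarantees concern population values and consistency. Performance in small samples, and behaviour under latent confounding, remain to be studied.

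## References

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 36:99–102, 1974.

D. Ben-Moshe. Identification of linear regressions with errors in all variables. *Econometric Theory*, 37, 2021. arXiv:1404.1473.

A. Benveniste, M. Goursat, and G. Ruget. Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications. *IEEE Trans. on Automatic Control*, 25:385–399, 1980.

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *J. of Machine Learning Research*, 7:247–282, 2006.

W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, and K. Zhang. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.

Z. Chen and L. Chan. Causality in linear nongaussian acyclic models in the presence of latent Gaussian confounders. *Neural Computation*, 25:1605–1641, 2013.

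E. Gabetta, G. Toscani, and B. Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *J. of Statistical Physics*, 81:901–934, 1995.

L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7:935–952, 1997.

A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. on Neural Networks*, 10:626–634, 1999.

A. Hyvärinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *J. of Machine Learning Research*, 14:111–152, 2013.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

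J. A. Palmer, K. Kreutz-Delgado, and S. Makeig. Strong sub- and super-Gaussianity. In *Proc. Int. Conf. on Latent Variable Analysis and Signal Separation*, 2010.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389, 1950.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

C. Schultheiss and P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika*, 110:1117–1124, 2023.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. of Machine Learning Research*, 7:2003–2030, 2006.

S. Shimizu, T. Inazumi, Y. Sogawa, A. Hyvärinen, Y. Kawahara, T. Washio, P. O. Hoyer, and K. Bollen. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *J. of Machine Learning Research*, 12:1225–1248, 2011.

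C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proc. Sixth Berkeley Symposium*, volume 2, pages 583–602, 1972.

A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*, 25:790–809, 1980.

Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107:41–59, 2020.
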